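\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\err}{\operatorname{err}_\delta}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Nlo}{\underline N}
\newcommand{\Nup}{\overline N}

\title{On the number of state variables needed to regularize distributionally robust learning over deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
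In this paper we ask how many state variables a control problem needs in order to reproduce the $p$-Wasserstein robust risk of a deep ResNet to a given order in the power $\delta$ of the adversary. For the squared loss, $d$ inputs, $r$ outputs, $p>2$ and $k\ge2$, we show that an error $o(\delta^k)$, uniform over the weights, requires of order $d\,r^{\lfloor k/2\rfloor}+r^k$ states per data point. We construct forward-backward problems of this size with error $O(\delta^{k+1})$, with no condition on the size of the gradient of the loss. Thus the gradient penalty can be improved at a dimension-free cost if and only if the number of outputs is bounded. For $p=2$ no finite number of states improves on its order. For $p=\infty$ the robust problem always has an exact finite dimensional formulation at small $\delta$ if and only if there is a single output.
\end{abstract}

\maketitle

\section{Introduction}

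What does it cost to remove the adversary from adversarial learning? Robust training is a min-max problem
\begin{equation}\label{eq:DRO}
\inf_{\theta\in\Theta}R_\delta(\theta),\qquad R_\delta(\theta)=\sup_{\tilde\mu:\,W_p(\mu_0,\tilde\mu)\le\delta}J(\tilde\mu,\theta),
\end{equation}
where $J$ is a risk, $\mu_0$ is the data distribution and $\theta$ collects the weights of a network. Regularization tries to replace \eqref{eq:DRO} by a plain minimization. For deep ResNets, C.~A.~Garc\'ia Trillos and N.~Garc\'ia Trillos \cite{GG} observed that the regularized problem is again an optimal control problem, and they measured its cost by its number of state variables. Their first order problem has $2d$ states per data point, where $d$ is the input dimension, and approximates $R_\delta$ to $O(\delta^2)$ uniformly in $\theta$.

At second order the analysis of \cite{GG} is formal and splits into cases. For gradients much larger than $\delta$ it gives a problem with $4d$ states. For gradients much smaller than $\delta$ it gives the top eigenvalue of a Hessian. No small system of states is found for this eigenvalue, and a different penalty is used in its place. The intermediate case is set aside.

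This raises the question of the \emph{least} number of states with which any control problem can approximate $R_\delta$ to order $k$. We answer it for every $k\ge2$, up to a factor depending only on $k$. The answer is governed by the number of outputs of the network, a quantity that plays no role at first order. We describe the setting in the next two sections and state the results in section \ref{sec:results}.

\subsection{Network models}

Let $d\ge2$, let $\Theta_0$ be a compact subset of a Euclidean space, and let $\Theta$ be the set of measurable controls $\theta:[0,T]\to\Theta_0$, with the $L^1$ distance. The network is the map $\phi^\theta:X_0\mapsto X_T$ defined by
\[
\dot X_t=f(X_t,\theta_t),\qquad X_t\in\R^d.
\]
Its output is $\Pi X_T$, where $\Pi:\R^d\to\R^r$ keeps the first $r$ coordinates and $1\le r\le d$. The data are $n$ pairs $(x_i,y_i)\in\R^d\times\R^r$ with distinct $x_i$. If $r=d$ we also take the $y_i$ distinct. We use the squared loss:
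\[
g_i(x,\theta):=\Pi\phi^\theta(x)-y_i,\qquad j_i(x,\theta):=\tfrac12|g_i(x,\theta)|^2 .
\]
The first assumption below is in force throughout. The second is used only for lower bounds.

\begin{assumption}\label{A1}
The function $f$ is smooth in its first variable $\xi$. It and each of its $\xi$-derivatives are bounded and continuous on $\R^d\times\Theta_0$.
\end{assumption}

The \emph{$k$-jet} of a map at a finite set is the list of its Taylor polynomials of degree $k$ at the points of the set.

\begin{assumption}\label{A2}
The family of vector fields $\{f(\cdot,\vartheta):\vartheta\in\Theta_0\}$ contains $0$ and is closed under change of sign. For every $k\ge0$ and every finite set, the $k$-jets of these fields span the space of all $k$-jets of vector fields at that set.
\end{assumption}

\begin{example}\label{ex:tanh}
Both assumptions hold for $f(\xi,\vartheta)=A_1\tanh(A_2\xi+\nu)$, where $A_1,A_2$ are $d\times d$ matrices and $\|A_1\|,\|A_2\|,|\nu|\le1$. The spanning property follows from a classical argument \cite{Pinkus}. Suppose that a linear functional $\mathcal L$ on scalar jets annihilates $\tanh(w\cdot\xi+s)$ for all $|w|,|s|\le1$. Differentiating at $w=0$ gives $\tanh^{(|\gamma|)}(s)\,\mathcal L(\xi^\gamma)=0$ for each multi-index $\gamma$. Hence $\mathcal L$ annihilates all polynomials, and $\mathcal L=0$.
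\end{example}

\subsubsection{Further notation}
We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, and $\mathbf e_1$ for the first basis vector of $\R^d$. The homogeneous part of degree $l$ in the Taylor expansion at $0$ of a function $G$ of $\lambda\in\R^r$ is $[G]_l$. The number of monomials of degree $l$ in $r$ variables is
\[
c_l:=\binom{r+l-1}{l}.
\]
By Gr\"onwall's inequality, the derivatives of $\phi^\theta$ of each positive order are bounded uniformly in $\theta$. We fix a common Lipschitz constant $K\ge1$ for all the maps $\phi^\theta$ and their inverses. The positive constants $c,C$, and those implicit in $O(\cdot)$, never depend on $\theta$ or $\delta$.

\subsection{Adversarial learning}

We take $\mu_0$ to be the empirical measure and let the adversary move features but not labels, as in \cite[Example 1.3]{GG}. For $p\in[2,\infty]$ the robust risk is then
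\begin{equation}\label{eq:R}
R_\delta(\theta)=\sup\Big\{\frac1n\sum_{i=1}^n\E\,j_i(x_i+h_i,\theta)\ :\ \frac1n\sum_{i=1}^n\E|h_i|^p\le\delta^p\Big\}.
\end{equation}
Here the $h_i$ are random vectors on an atomless probability space. For $p=\infty$ the constraint reads $|h_i|\le\delta$.

\subsection{Control formulations and their number of states}\label{sec:results}

We want lower bounds that cover any way of writing a regularizer as a control problem, so the next definition is deliberately broad.

\begin{definition}\label{def:form}
A \emph{control formulation with $N$ states} is a representation of a function $S:\Theta\to\R$ as
\begin{equation}\label{eq:form}
\begin{aligned}
S(\theta)=\min_{Z,\alpha}\quad&\Gamma_0(Z_0)+\int_0^T\Phi(t,Z_t,\theta_t,\alpha_t)\,dt+\Gamma_T(Z_T)\\
\text{s.t.}\quad&\dot Z_t=F(t,Z_t,\theta_t,\alpha_t)\quad\text{for a.e. }t.
\end{aligned}
\end{equation}
The minimum is over absolutely continuous $Z:[0,T]\to\R^N$ and measurable auxiliary controls $\alpha$, with values in any measurable space, for which the running cost is integrable. The costs $\Gamma_0,\Phi,\Gamma_T$ take values in $\R\cup\{+\infty\}$, so they can impose initial and terminal conditions. The formulation is \emph{well posed} if minimizers $Z^\theta$ can be chosen so that $\theta\mapsto Z^\theta_t$ is continuous for each $t$. Its error is
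\[
\err(S):=\sup_{\theta\in\Theta}|S(\theta)-R_\delta(\theta)|.
\]
\end{definition}

No regularity is required of $F,\Phi,\Gamma_0,\Gamma_T$. They may depend in any way on $f$, on the data and on $\delta$, and they may couple different data points. Some condition such as well-posedness is needed, since otherwise one constant real state could encode the whole of $\theta$. An alternative condition is treated in Remark \ref{rem:bits}.

\begin{example}\label{ex:GG}
In our setting the first and second order problems of \cite[Section 1.3]{GG} are well posed formulations with $2nd$ and $4nd$ states. (In the second, one uses linearity to move the normalization of the adjoint variables into the objective.) For each draw of $s$ directions, their randomized problem is a well posed formulation with $(2s+2)nd$ states.
\end{example}

Define
\[
\Nup_k:=d+1+\sum_{l=1}^k\big(d\,c_{\lfloor l/2\rfloor}+c_l\big),\qquad
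\Nlo_k:=(d-r)\,c_{\lfloor k/2\rfloor}+c_k-1 .
\]
Our first result constructs regularized problems of every order.

\begin{theorem}[Regularization of arbitrary order]\label{thm:upper}
Let $p\in(2,\infty]$ and $k\ge1$. For all small $\delta$ there is a well posed formulation $S_\delta$ with $n\Nup_k$ states such that
\[
\err(S_\delta)\le C\delta^{k+1}.
\]
It has no auxiliary controls. Its states do not depend on $\delta$ or $p$, and they are found by solving finitely many initial and terminal value problems in succession. All of these are linear except for the network equation itself.
\end{theorem}

Because the bound is uniform in $\theta$, it covers gradients of every size relative to $\delta$. Our second result shows that the construction cannot be made much smaller.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $p\in(2,\infty]$ and $k\ge2$, and let Assumption \ref{A2} hold. There is $T_0<\infty$, depending on $f$, $k$ and the data, such that for each $T>T_0$ there are $c,\delta_0>0$ with the following property. If $\delta\le\delta_0$ and $S$ is a well posed formulation with fewer than $n\Nlo_k$ states, then there are controls $\theta,\theta'$, both with zero training loss, such that
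\[
S(\theta')\le S(\theta)\qquad\text{and}\qquad R_\delta(\theta')\ge R_\delta(\theta)+2c\,\delta^k .
\]
In particular $\err(S)\ge c\,\delta^k$. If $y_i=\Pi x_i$ for all $i$, one can take $T_0=0$.
\end{theorem}

\begin{corollary}\label{cor:main}
In the setting of Theorem \ref{thm:lower}, let $N_k$ be the least $N$ for which there are well posed formulations $S_\delta$ with $N$ states and $\err(S_\delta)=o(\delta^k)$. Then
\[
N_k\asymp n\big(d\,r^{\lfloor k/2\rfloor}+r^k\big),
\]
with constants depending only on $k$. If $k\ge4$ is even, or if $k\ge3$ and $r=d$, then $N_k=(1+O_k(1/r))\,n\Nlo_k$.
\end{corollary}

\begin{proof}
The two theorems give $n\Nlo_k\le N_k\le n\Nup_k$. Put $m=\lfloor k/2\rfloor$. It remains to use $r^l/l!\le c_l\le(1+O_k(1/r))\,r^l/l!$ for $l\le k$, together with $dr^m=(d-r)r^m+r^{m+1}$. Here $m+1\le k$, with strict inequality for $k\ge3$.
\end{proof}

\begin{remark}
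Per data point, the orders $k=2,3,4$ cost about $dr$, $dr+r^3$ and $dr^2+r^4$ states. A dimension-free multiple of the $d$ states of the unrobust problem therefore gives every order if $r$ is bounded, and gives nothing beyond first order if $r$ is unbounded. For $r=d$ and $k\ge3$ the cost is asymptotic to $d^k/k!$. By contrast, the min-max problem with $p=\infty$ has only $d$ states per data point.

Since $\Nlo_2\ge dr/2$, a problem with $(2s+2)nd$ states as in Example \ref{ex:GG} can have error $o(\delta^2)$ only if $s\ge r/4-1$. This holds for every draw of the directions and every choice of penalty.
\end{remark}

\subsubsection{Exact regularization and the case $p=2$}

For linear models, robust learning can coincide exactly with a regularized problem \cite{BKM}. Our third result shows how much of this survives for ResNets. It also shows that Theorem \ref{thm:upper} fails for $p=2$.

\begin{theorem}\label{thm:exact}
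\
\begin{enumerate}[i.]
\item If $r=1$ and $p=\infty$, then for all small $\delta$ the function $R_\delta$ itself has a well posed formulation with $4nd$ states.
\end{enumerate}
Suppose now that Assumption \ref{A2} holds, that $y_i=\Pi x_i$ for all $i$, and that $T>0$.
\begin{enumerate}[i.]
\setcounter{enumi}{1}
\item If $r\ge2$, $p\in[2,\infty]$ and $\delta>0$, then $R_\delta$ has no well posed formulation with finitely many states.
\item If $p=2$, then for every $r$ and $N$ there is $\kappa_N>0$ such that each well posed formulation $S$ with $N$ states satisfies $\err(S)\ge\kappa_N\delta^2$ for all $\delta\le n^{-1/2}$.
\end{enumerate}
\end{theorem}

For $p=2$, the rate $O(\delta^2)$ of the first order problem in \cite{GG} is thus optimal among control problems of any fixed size.

\subsection{Related results in the literature}

We discuss three lines of work.

The first concerns \emph{expansions of the robust risk}. The first order term is studied in \cite{BDOW,GCK,GG}. The strongest higher order result we know is due to Sauldubois \cite{Sa}. For a fixed functional and an atomless measure, that paper reduces the robust problem to the maximization of a full Taylor polynomial. It then expands the maximum to any order when the gradient is bounded away from zero and a concavity condition holds. In our setting a full Taylor polynomial has about $d^k/k!$ coefficients per data point. Theorem \ref{thm:upper} treats a narrower class of functionals, but it is uniform in $\theta$, needs neither condition, and uses only $O(d)$ states when $r$ and $k$ are fixed.

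The second concerns \emph{robust training of networks}. Curvature penalties are proposed in \cite{CURE,MVK}. Roth, Kilcher and Hofmann \cite{RKH} relate adversarial training of piecewise linear networks to the operator norm of the Jacobian, which is the quantity behind our case $k=2$. Control formulations that keep the adversary appear in \cite{CSW,SFPP,YOPO}. We know of no earlier lower bound on the number of states.

The third concerns \emph{communication}, and supplies the method for our lower bounds. Exchanging halves of two inputs that produce the same message is the basic argument of communication complexity \cite{Yao}; real valued messages are studied in \cite{Abelson,MR}. The use of the Borsuk--Ulam theorem against continuous encodings comes from the theory of nonlinear widths \cite{DHM}. The closest quantitative result is that of Zhang, Wainwright and Jordan \cite{ZWJ}. They show that deterministically estimating the number of large eigenvalues of a sum of two $d\times d$ matrices of rank about $r$ takes $\Omega(dr)$ bits. This parallels our case $k=2$, although it does not apply to \eqref{eq:form}.

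We also borrow three ideas from elsewhere. Lemma \ref{lem:action} is a version, for Pontryagin systems, of Wigner's $2n+1$ rule in perturbation theory \cite{GV}. The exact duality in Lemma \ref{lem:M} reflects Polyak's observation that nonlinear images of small balls are convex \cite{Polyak}. Lemma \ref{lem:jets} is an elementary variant, for jets, of known results on controlling finite ensembles \cite{AS,CLT}.

\subsection{Outline}

In section \ref{sec:upper} we construct the regularized problems and prove Theorem \ref{thm:upper}. Section \ref{sec:lower} contains the proof of Theorem \ref{thm:lower}, preceded by an example with a dimension-free constant. Theorem \ref{thm:exact} is proved in section \ref{sec:exact}, and section \ref{sec:concl} concludes.

\section{Regularization of arbitrary order}\label{sec:upper}

We first show that the adversary only needs displacements of size $O(\delta)$. We then express the worst loss on a small ball through a function of $r$ variables, and finally compute the Taylor coefficients of that function by forward and backward sweeps.

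\subsection{Reduction to small balls}

Fix $\theta$ and omit it from the notation. Put
\[
e_i:=g_i(x_i),\qquad M_i(\rho):=\max_{|h|\le\rho}j_i(x_i+h).
\]
Call random radii $\rho_1,\dots,\rho_n\ge0$ \emph{admissible} if they satisfy the constraint imposed on the $|h_i|$ in \eqref{eq:R}. Then
\begin{equation}\label{eq:radii}
R_\delta=\sup\Big\{\frac1n\sum_i\E\,M_i(\rho_i):(\rho_i)\text{ admissible}\Big\}.
\end{equation}
For one inequality take $\rho_i=|h_i|$. For the other, approximate the $\rho_i$ from below by finitely valued radii and choose a maximizer for each value.

\begin{lemma}\label{lem:local}
If $p>2$, there is $\Lambda=\Lambda(n,p,K)$ such that the supremum in \eqref{eq:radii} can be restricted to radii with $\rho_i\le\Lambda\delta$.
\end{lemma}

\begin{proof}
For $p=\infty$ take $\Lambda=1$. Let $p<\infty$, and number the data so that $E:=|e_1|=\max_i|e_i|$. We have
\begin{equation}\label{eq:growth}
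M_i(\rho)-M_i(0)\le K^2\rho(E+\rho),\qquad M_1(\rho+\delta)-M_1(\rho)\ge\frac{\delta(E+\delta)}{2K^2}.
\end{equation}
The first bound holds because $g_i$ is $K$-Lipschitz. For the second, take a maximizer $h$ for $M_1(\rho)$ and move $\phi(x_1+h)$ by $\delta/K$ in a direction that increases $|g_1|$ by $\delta/K$. Its preimage moves by at most $\delta$. Hence $\sqrt{2M_1(\rho+\delta)}\ge\sqrt{2M_1(\rho)}+\delta/K$, and $\sqrt{2M_1(\rho)}\ge E$.

Put $b=(2n)^{1/p}+1$ and $\Lambda=(2K^4b^p)^{1/(p-2)}\ge b$. Given admissible radii, define $\beta\in[0,n]$ by
\[
\beta\delta^p=\sum_i\E\big[\rho_i^p\mathbf 1_{\rho_i>\Lambda\delta}\big].
\]
Reset to zero all radii larger than $\Lambda\delta$. This lowers $\sum_i\E\rho_i^p$ by $\beta\delta^p$. By \eqref{eq:growth}, it lowers $\sum_i\E M_i(\rho_i)$ by at most $K^2\Lambda^{2-p}\beta\delta(E+\delta)$.

By Markov's inequality, the event $\{\rho_1\le(b-1)\delta\}$ has probability at least $\frac12$. Choose a subevent of probability $\beta b^{-p}\le\frac12$, and increase $\rho_1$ by $\delta$ on it. This raises $\E\rho_1^p$ by at most $\beta\delta^p$, and it raises $\E M_1(\rho_1)$ by at least $\beta b^{-p}\delta(E+\delta)/(2K^2)$. By the choice of $\Lambda$ the gain covers the loss. The new radii are admissible and at most $\Lambda\delta$.
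\end{proof}

\subsection{Reduction to the output space}

Fix also $i$ and omit it. Choose $\lambda_0\in(0,1]$ so that $\lambda_0\|D^2g\|\le\frac12$ everywhere, for all $\theta$. For $\lambda\in\R^r$ with $|\lambda|\le\lambda_0$, define
\begin{equation}\label{eq:V}
V(\lambda):=\max_{h\in\R^d}\Big\{\lambda\cdot\big(g(x+h)-e\big)-\tfrac12|h|^2\Big\}.
\end{equation}
The function in braces is strongly concave. Its maximizer $h(\lambda)$ is the unique solution of
\begin{equation}\label{eq:h}
h=Dg(x+h)^\top\lambda ,
\end{equation}
and so $|\lambda|/K\le|h(\lambda)|\le K|\lambda|$. By the implicit function theorem, $h$ and $V$ are smooth, with derivatives of each order bounded uniformly in $\theta$. Also $V(\lambda)=O(|\lambda|^2)$. For $l\ge2$ set
\[
V_l:=[V]_l,\qquad V_l^\circ(z):=|z|^{1-l}V_l(z),\qquad V_l^\circ(0):=0 .
\]
Each $V_l^\circ$ is positively homogeneous of degree one, and its gradient on the unit sphere is bounded. It is therefore Lipschitz on $\R^r$, uniformly in $\theta$.

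Define $\widetilde M(0):=\frac12|e|^2$ and, for $\rho>0$,
\begin{equation}\label{eq:Mtilde}
\widetilde M(\rho):=\frac{|e|^2}2+\max_{|z-e|\le K\rho}\ \min_{\rho/K\le\tau\le K\rho}
\Big\{\frac{\rho^2|z|}{2\tau}+\sum_{l=2}^k\tau^{l-1}V_l^\circ(z)+\tau^kV_{k+1}^\circ(e)-\frac{|z-e|^2}2\Big\}.
\end{equation}
This is a problem in $r+1$ real variables. It depends on the network only through $e$, the polynomials $V_2,\dots,V_k$, and the single number $V_{k+1}(e)$.

\begin{lemma}\label{lem:M}
For $\rho\le\lambda_0/K$ we have $|M(\rho)-\widetilde M(\rho)|\le C\rho^{k+1}$.
\end{lemma}

\begin{proof}
Let $\sigma_\rho(z):=\max_{|h|\le\rho}z\cdot(g(x+h)-e)$. We have $\frac12|g|^2=\max_z\{z\cdot g-\frac12|z|^2\}$, with maximizer $z=g$, and $|g(x+h)-e|\le K\rho$ for $|h|\le\rho$. Exchanging the two maxima gives
\begin{equation}\label{eq:Msigma}
M(\rho)=\tfrac12|e|^2+\max_{|z-e|\le K\rho}\big\{\sigma_\rho(z)-\tfrac12|z-e|^2\big\}.
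\end{equation}

Let $\omega\in\R^r$ be a unit vector and $\tau\in[\rho/K,K\rho]$. By \eqref{eq:V},
\[
\tau\sigma_\rho(\omega)\le V(\tau\omega)+\tfrac12\rho^2,
\]
with equality if $|h(\tau\omega)|=\rho$. Such a $\tau$ exists, because $|h(\tau\omega)|$ is at most $\rho$ at the left endpoint and at least $\rho$ at the right endpoint. Hence $\sigma_\rho(\omega)=\min_\tau\tau^{-1}(V(\tau\omega)+\frac12\rho^2)$. Expanding $V$ to order $k+1$ and using homogeneity, we obtain for all $z\in\R^r$
\[
\sigma_\rho(z)=\min_{\rho/K\le\tau\le K\rho}\Big\{\frac{\rho^2|z|}{2\tau}+\sum_{l=2}^{k+1}\tau^{l-1}V_l^\circ(z)\Big\}+O(|z|\rho^{k+1}).
\]
Since $f$ is bounded, so is $e$, and hence so are the $z$ in \eqref{eq:Msigma}. For these $z$, the Lipschitz property gives $\tau^k|V^\circ_{k+1}(z)-V^\circ_{k+1}(e)|\le C\rho^{k+1}$. Substituting into \eqref{eq:Msigma} proves the lemma.
\end{proof}

\subsection{Adjoint variable formulation}

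Equation \eqref{eq:h} is equivalent to the boundary value problem
\begin{equation}\label{eq:BVP}
\begin{cases}
\dot X=f(X,\theta),&X_0=x+Q_0,\\
\dot Q=-D_\xi f(X,\theta)^\top Q,&Q_T=\Pi^\top\lambda,
\end{cases}
\end{equation}
because the second line gives $Q_0=Dg(X_0)^\top\lambda$. Thus $Q_0=h(\lambda)$. The functions $X_t$, $\dot X_t$ and $Q_t$ are smooth in $\lambda$, with bounds uniform in $t$ and $\theta$. Their homogeneous parts $X^{(l)}=[X]_l$ and $Q^{(l)}=[Q]_l$ are polynomials in $\lambda$ with $d\,c_l$ coefficients each. Here $X^{(0)}$ is the unperturbed trajectory, $Q^{(0)}=0$, and for $l\ge1$
\begin{equation}\label{eq:sweeps}
\begin{cases}
\dot Q^{(l)}=-[D_\xi f(X,\theta)^\top Q]_l,&Q^{(l)}_T=[\Pi^\top\lambda]_l,\\
\dot X^{(l)}=[f(X,\theta)]_l,&X^{(l)}_0=Q^{(l)}_0.
\end{cases}
\end{equation}
Since $Q^{(0)}=0$, the first equation involves $X$ only up to degree $l-1$. The system can therefore be solved in the order
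\begin{equation}\label{eq:list}
X^{(0)},\ Q^{(1)},\ X^{(1)},\ Q^{(2)},\ X^{(2)},\ \dots
\end{equation}
We call the entries of this list \emph{sweeps}. The $l$-th sweep has degree $\lfloor l/2\rfloor$, and each sweep after the first solves a linear inhomogeneous equation.

The next lemma shows that $k$ sweeps determine $V$ to order $k$, although they have only half that degree. For absolutely continuous paths $\hat X,\hat Q$, define
\[
\mathcal A_\lambda(\hat X,\hat Q):=\lambda\cdot\Pi\hat X_T+\tfrac12|\hat Q_0|^2-\hat Q_0\cdot(\hat X_0-x)-\int_0^T\hat Q\cdot\big(\dot{\hat X}-f(\hat X,\theta)\big)\,dt .
\]

\begin{lemma}\label{lem:action}
Let $\hat X$ and $\hat Q$ be the sums of the $X^{(l)}$ and of the $Q^{(l)}$ that occur among the first $k$ sweeps. Then $V_l=[\mathcal A_\lambda(\hat X,\hat Q)]_l$ for $2\le l\le k$.
\end{lemma}

\begin{proof}
For the solution of \eqref{eq:BVP},
\[
\mathcal A_\lambda(X,Q)=\lambda\cdot\Pi X_T-\tfrac12|h(\lambda)|^2=V(\lambda)+\lambda\cdot\Pi X_T^{(0)} .
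\]
The last term is linear in $\lambda$. It is thus enough to show that $\mathcal A_\lambda(\hat X,\hat Q)-\mathcal A_\lambda(X,Q)=O(|\lambda|^{k+1})$.

Put $m=\lfloor k/2\rfloor$ and $m'=\lfloor(k-1)/2\rfloor$. These are the degrees at which $Q$ and $X$ are truncated, and $m+m'=k-1$. Let $\zeta=\hat X-X$ and $\eta=\hat Q-Q$. Uniformly in $t$,
\[
|\zeta|+|\dot\zeta|=O(|\lambda|^{m'+1}),\qquad|\eta|=O(|\lambda|^{m+1}),\qquad|Q|=O(|\lambda|).
\]
Expand the difference of the two values of $\mathcal A_\lambda$. The terms linear in $\eta$ vanish by the first line of \eqref{eq:BVP}. By the second line, the terms linear in $\zeta$ add up to
\[
Q_T\cdot\zeta_T-Q_0\cdot\zeta_0-\int_0^T\frac d{dt}(Q\cdot\zeta)\,dt=0 .
\]
Omitting $\theta$, what remains is
\[
\tfrac12|\eta_0|^2-\eta_0\cdot\zeta_0-\int_0^T\eta\cdot\big(\dot\zeta-f(\hat X)+f(X)\big)dt+\int_0^TQ\cdot\big(f(\hat X)-f(X)-D_\xi f(X)\zeta\big)dt .
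\]
These four terms have orders $2m+2$, $m+m'+2$, $m+m'+2$ and $2m'+3$ in $|\lambda|$. Each order is at least $k+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For each data point we use the following states, computed in this order.
\begin{enumerate}[1.]
\item The coefficients of the first $k$ sweeps. This is $d\sum_{l=1}^kc_{\lfloor l/2\rfloor}$ states.
\item A constant state $e$ with terminal condition $e=\Pi X_T^{(0)}-y$. This is $c_1=r$ states.
\item For $2\le l\le k$, the $c_l$ coefficients of the polynomial $Y^{(l)}$ given by
\[
\dot Y^{(l)}=\big[\hat Q\cdot(\dot{\hat X}-f(\hat X,\theta))\big]_l,\qquad Y_T^{(l)}=[\lambda\cdot\Pi\hat X_T]_l .
\]
By \eqref{eq:sweeps}, the right-hand side is a function of $\theta_t$ and of the states in step 1. Lemma \ref{lem:action} gives
\[
V_l=Y^{(l)}_0+\big[\tfrac12|\hat Q_0|^2-\hat Q_0\cdot(\hat X_0-x)\big]_l .
\]
\item The value at $\lambda=e$ of the $(k+1)$-st sweep, and the value at $\lambda=e$ of $Y^{(k+1)}$. The latter is defined as in step 3, using $k+1$ sweeps. This is $d+1$ states. Their equations close, because the right-hand sides at a point $\lambda$ involve the sweeps only through their values at that same point. Lemma \ref{lem:action} with $k+1$ in place of $k$ then gives $V_{k+1}(e)$.
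\end{enumerate}
There are $\Nup_k$ states per data point. For each $\theta$, the equations and boundary conditions have a unique solution. Gr\"onwall's inequality, applied to one equation at a time, shows that it depends continuously on $\theta\in L^1$.

The states at time $0$ determine the functions $\widetilde M_i$ in \eqref{eq:Mtilde}. Let $\Phi=0$, and let $\Gamma_0$ and $\Gamma_T$ be $+\infty$ where the respective boundary conditions fail. Elsewhere let $\Gamma_T=0$ and
\[
\Gamma_0=\sup\Big\{\frac1n\sum_i\E\,\widetilde M_i(\rho_i):(\rho_i)\text{ admissible},\ \rho_i\le\Lambda\delta\Big\}.
\]
By Lemmas \ref{lem:local} and \ref{lem:M}, the error is at most $C(\Lambda\delta)^{k+1}$ whenever $\Lambda\delta\le\lambda_0/K$.
\end{proof}

\begin{remark}
For $p=\infty$ one can simply take $\Gamma_0=\frac1n\sum_i\widetilde M_i(\delta)$. The objective is then linear in $\mu_0$ and the constant does not depend on $n$, so the estimate holds for any $\mu_0$ with bounded support. For $k=1$ the two sweeps are $X^{(0)}$ and $Q^{(1)}(e)$. Up to the sign of the second, they are the state variables of the first order problem in \cite{GG}.
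\end{remark}

\section{Lower bounds on the number of states}\label{sec:lower}

We use networks whose earlier layers deform the space near the data and whose later layers undo a possibly different deformation. The robust risk detects whether the two deformations agree. In a control formulation, however, the two groups of layers interact only through the state at the layer between them.

\subsection{Exchanging layers}

Call a family of controls $\theta^{a,b}$ \emph{split at $t_*$} if its restriction to $[0,t_*]$ depends only on $a$, and its restriction to $(t_*,T]$ only on $b$, in both cases continuously.

\begin{lemma}\label{lem:cut}
Let $\theta^{a,b}$ be split at $t_*$, and let $S$ be a control formulation with $N$ states. If minimizers for $\theta^{a,a}$ and $\theta^{b,b}$ have the same state at time $t_*$, then
\begin{equation}\label{eq:cut}
S(\theta^{a,b})+S(\theta^{b,a})\le S(\theta^{a,a})+S(\theta^{b,b}).
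\end{equation}
If the formulation is well posed and the parameters range over a sphere about the origin in a normed space of finite dimension $D>N$, then \eqref{eq:cut} holds for some $a$ and $b=-a$.
\end{lemma}

\begin{proof}
Follow the first minimizer $(Z,\alpha)$ up to $t_*$ and the second one afterwards. The result is a competitor in \eqref{eq:form} for $\theta^{a,b}$. The opposite choice is a competitor for $\theta^{b,a}$. The costs of these two competitors add up to the right-hand side of \eqref{eq:cut}.

The Borsuk--Ulam theorem states that a continuous map from such a sphere to $\R^N$, with $N<D$, takes equal values at some pair $\pm a$. Apply it to $a\mapsto Z_{t_*}^{\theta^{a,a}}$.
\end{proof}

\begin{example}[Continuation of Example \ref{ex:tanh}]
Take $n=1$, $r=d$, $x_1=y_1=0$ and $p=\infty$. For symmetric matrices $H,H'$ of operator norm one, let $\theta^{H,H'}$ use the field $H\tanh\xi$ up to time $T/2$ and the field $-H'\tanh\xi$ afterwards. The flow of $\theta^{H,H}$ is the identity, so its robust risk is $\delta^2/2$. The flow of $\theta^{H,-H}$ fixes $0$ and has derivative $e^{TH}$ there. Its second derivative is bounded in operator norm in terms of $T$ alone. Moreover $\|e^{TH}\|^2+\|e^{-TH}\|^2\ge e^{2T}+e^{-2T}$. By Lemma \ref{lem:cut}, every well posed formulation with fewer than $d(d+1)/2$ states satisfies
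\[
\err(S)\ge\tfrac12\sinh^2(T)\,\delta^2-C(T)\,\delta^3 .
\]
Neither constant depends on $d$.
\end{example}

\subsection{Prescribing jets}

\begin{lemma}\label{lem:jets}
Let Assumption \ref{A2} hold.
\begin{enumerate}[i.]
\item Fix a finite set, $k\ge0$ and $\tau>0$. For each $k$-jet $\eta$ at this set that is close enough to the jet of the identity, there are two piecewise constant controls on $[0,\tau]$, depending continuously on $\eta$, with the following properties. The flow $\Psi$ of the first has $k$-jet $\eta$. The flow of the second is $\Psi^{-1}$, and $\|D\Psi^{-1}-I\|\le\frac12$ everywhere.
\item Let $k\ge1$, and let $z_1,\dots,z_n\in\R^d$ be distinct. There is a control of some finite duration $T_0$ whose flow $\Psi_*$ satisfies $\Psi_*(x_i+h)=z_i+h+O(|h|^{k+1})$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
i. Choose fields $f_1,\dots,f_L$ of the family whose jets form a basis, and write $e^{sf_l}$ for their flows. The map that sends $s\in\R^L$ to the jet of $e^{s_Lf_L}\circ\dots\circ e^{s_1f_1}$ is smooth, and its derivative at $0$ is invertible. It therefore has a continuous local inverse $\eta\mapsto s$.

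Divide $[0,\tau]$ into $L$ equal intervals. On the $l$-th interval, use the field $\operatorname{sign}(s_l)f_l$ for a time $|s_l|$, and then the zero field. This is the first control. Reversing time and signs gives the second. Both are continuous in $s$ for the $L^1$ distance. For small $s$, the bound on $D\Psi^{-1}$ follows from Gr\"onwall's inequality.

ii. Let $\mathcal J$ be the set of $k$-jets at $\{x_1,\dots,x_n\}$ that have distinct values and positive Jacobian determinants. It is the product of the space of $n$ distinct points of $\R^d$, of $n$ copies of $GL^+(d)$, and of a vector space. Since $d\ge2$, it is connected.

The flows of piecewise constant controls of arbitrary duration form a group, which acts on $\mathcal J$ by composition on the left. Composition on the right with a fixed element of $\mathcal J$ is a linear isomorphism of jet spaces. Part i, applied at the values of that element, therefore shows that every orbit is open. Hence there is only one orbit, and it contains both the jet of the identity and the required jet.
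\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Write $h=(u,v)\in\R^r\times\R^{d-r}$ and $m=\lfloor k/2\rfloor$. We first define a Euclidean space $\mathcal E$ of dimension $\Nlo_k$ and, for each of its elements, a polynomial map $\varphi$ that fixes the origin.

For $k=2$, let $\mathcal E$ consist of the pairs $(H,B)$, where $H$ is a symmetric traceless $r\times r$ matrix and $B$ is an $r\times(d-r)$ matrix. Set
\[
\varphi_{(H,B)}(u,v):=(e^Hu+Bv,\ v).
\]

For $k\ge3$, consider pairs $(\psi,q)$ of homogeneous polynomials, where $\psi:\R^r\to\R$ has degree $k$ and mean zero on the unit sphere, and $q:\R^r\to\R^{d-r}$ has degree $m$. They form a space of dimension at least $\Nlo_k$. Let $\mathcal E$ be a subspace of dimension $\Nlo_k$, and set
\[
\varphi_{(\psi,q)}(u,v):=\big(u+G_{(\psi,q)}(u,v),\ v\big),\qquad
G_{(\psi,q)}:=\nabla_u\Big(\frac{\psi(u)}k+\frac{v\cdot q(u)}m\Big).
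\]
The field $G_{(\psi,q)}$ is linear in $(\psi,q)$. Euler's identity gives
\begin{equation}\label{eq:Euler}
u\cdot G_{(\psi,q)}(u,v)=\psi(u)+v\cdot q(u).
\end{equation}

Choose distinct points $z_i$ with $\Pi z_i=y_i$, and take $T_0$ and $\Psi_*$ from Lemma \ref{lem:jets}.ii. If $y_i=\Pi x_i$ for all $i$, take $z_i=x_i$ and $T_0=0$. Let $T>T_0$ and $\tau=(T-T_0)/2$. For $a=(a_1,\dots,a_n)$ in a small closed ball $\mathcal B$ about the origin of $\mathcal E^n$, Lemma \ref{lem:jets}.i provides a flow $\Psi_a$ with
\[
\Psi_a(z_i+h)=z_i+\varphi_{a_i}(h)+O(|h|^{k+1}).
\]
Let $\theta^{a,b}$ be the concatenation of the controls for $\Psi_*$, $\Psi_a$ and $\Psi_b^{-1}$. This family is split at $t_*=T_0+\tau$ and does not depend on $\delta$. Each of its flows maps $x_i$ to $z_i$, so each has zero training loss.

\begin{proposition}\label{prop:gap}
For all $a,b\in\mathcal B$ and all small $\delta$,
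\[
R_\delta(\theta^{a,a})\le\frac{\delta^2}2+C\delta^{k+1},\qquad
R_\delta(\theta^{a,b})\ge\frac{\delta^2}2+c\,|a-b|^2\delta^k-C\delta^{k+1},
\]
where $c$ and $C$ do not depend on $a,b$.
\end{proposition}

\begin{proof}
The flow of $\theta^{a,a}$ is $\Psi_*$, so $M_i(\rho)\le\frac12\rho^2+C\rho^{k+2}$ for $\rho\le1$. The first bound follows from Lemma \ref{lem:local} and Jensen's inequality.

The constant radii $\rho_i=\delta$ are admissible. For the second bound it is thus enough to prove that, for the control $\theta^{a,b}$ and each $i$,
\begin{equation}\label{eq:goal}
M_i(\delta)\ge\tfrac12\delta^2+c\,|a_i-b_i|^2\delta^k-C\delta^{k+1}.
\end{equation}
Let $|h|\le\delta$, and let $z_i+h'$, with $h'=(u',v')$, be the image of $x_i+h$ under the network. Then $|h'|\le K\delta$, and
\begin{equation}\label{eq:match}
j_i(x_i+h)=\tfrac12|u'|^2,\qquad\varphi_{b_i}(h')=\varphi_{a_i}(h)+O(\delta^{k+1}).
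\end{equation}

\emph{The case $k=2$.} Write $a_i=(H,B)$ and $b_i=(H',B')$. By \eqref{eq:match}, $u'=Ah+O(\delta^3)$, where $A$ is the $r\times d$ matrix with blocks $e^{-H'}e^H$ and $e^{-H'}(B-B')$. The Golden--Thompson inequality states that $\tr(e^{H_1}e^{H_2})\ge\tr e^{H_1+H_2}$ for symmetric $H_1,H_2$. It gives
\[
r\|A\|^2\ge|A|^2\ge\tr e^{2(H-H')}+c\,|B-B'|^2\ge r+c\,|a_i-b_i|^2 .
\]
In the last step we used $\tr(H-H')=0$ and the bound $e^s\ge1+s+cs^2$ on bounded intervals. Taking $h$ of length $\delta$ along a top singular direction of $A$ proves \eqref{eq:goal}.

\emph{The case $k\ge3$.} On any region $\{|u|\le C\delta,\ |v|\le C\delta^{k-m}\}$, the fields $G=G_{a_i}$ and $G=G_{b_i}$ satisfy
\[
G=O(\delta^{k-1}),\qquad D_uG=O(\delta^{k-2}),\qquad D_vG=O(1).
\]
(If $m=1$, the part of $G$ that involves $q$ does not depend on $u$.) Suppose that $|v|\le\delta^{k-m}$. By \eqref{eq:match}, $v'=v+O(\delta^{k+1})$, so $h$ and $h'$ lie in such a region. Also
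\[
u'=u+G_{a_i}(h)-G_{b_i}(h')+O(\delta^{k+1}).
\]
Hence $u'-u=O(\delta^{k-1})$, and then $G_{b_i}(h')-G_{b_i}(h)=O(\delta^{2k-3}+\delta^{k+1})=O(\delta^k)$. With $(\psi,q):=a_i-b_i$ we obtain $u'=u+G_{(\psi,q)}(h)+O(\delta^k)$. Since $2k-2\ge k+1$, identity \eqref{eq:Euler} yields
\begin{equation}\label{eq:j}
j_i(x_i+h)=\tfrac12|u|^2+\psi(u)+v\cdot q(u)+O(\delta^{k+1}).
\end{equation}

We may assume that $\mathcal B$ is so small that $|q|\le1$ on the unit sphere. For a unit vector $\omega\in\R^r$, take
\[
v=\delta^{k-m}q(\omega),\qquad u=(\delta^2-|v|^2)^{1/2}\,\omega .
\]
Then $|h|=\delta$. Since $k-m\ge2$, we have $|u|=\delta(1+O(\delta^2))$. Since $2(k-m)\ge k$, we have $|v|^2\le\delta^k|q(\omega)|^2$. Thus \eqref{eq:j} gives
\[
M_i(\delta)\ge\tfrac12\delta^2+\delta^k\max_{|\omega|=1}\big\{\psi(\omega)+\tfrac12|q(\omega)|^2\big\}-C\delta^{k+1}.
\]
The maximum is at least $\max_\omega\psi(\omega)$. This is positive for every nonzero $\psi$ of mean zero, so it is at least $c|\psi|$ by compactness and homogeneity. The maximum is also at least the average over $\omega$, which is at least $c|q|^2$. As $\mathcal B$ is bounded, \eqref{eq:goal} follows.
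\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The space $\mathcal E^n$ has dimension $n\Nlo_k$. By Lemma \ref{lem:cut}, \eqref{eq:cut} holds for some $a\in\partial\mathcal B$ and $b=-a$. Hence $S(\theta')\le S(\theta)$ for some $\theta'\in\{\theta^{a,-a},\theta^{-a,a}\}$ and some $\theta\in\{\theta^{a,a},\theta^{-a,-a}\}$. Proposition \ref{prop:gap} gives
\[
R_\delta(\theta')-R_\delta(\theta)\ge4c|a|^2\delta^k-2C\delta^{k+1}.
\]
The number $|a|$ is the radius of $\mathcal B$, which depends on neither $S$ nor $\delta$. The theorem follows after renaming $c$.
\end{proof}

\begin{remark}\label{rem:bits}
Well-posedness can be replaced by finite precision. Suppose that the states $Z^\theta_{t_*}$ take at most $2^\beta$ values, and put $D=n\Nlo_k$. By comparing volumes, $\mathcal B$ contains more than $2^\beta$ points at mutual distance at least $c\,2^{-\beta/D}$. Two of them satisfy \eqref{eq:cut}, so Proposition \ref{prop:gap} gives
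\[
\err(S)\ge c\,2^{-2\beta/D}\delta^k-C\delta^{k+1}.
\]
An error $O(\delta^{k+1})$ therefore requires at least $\frac12n\Nlo_k\log_2(1/\delta)-O(1)$ bits of state, with no continuity assumed.
\end{remark}

\section{Exact regularization and the case $p=2$}\label{sec:exact}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
i. When $r=1$ we have $|\nabla g_i|\ge1/K$. So $\nabla g_i/|\nabla g_i|$ is Lipschitz uniformly in $\theta$, and for small $\delta$ the two maps
\[
h\mapsto\pm\delta\,\frac{\nabla g_i}{|\nabla g_i|}(x_i+h)
\]
are contractions with constant $\frac12$. Their fixed points $h_i^\pm$ depend continuously on $\theta$. A maximizer of $\pm g_i(x_i+h)$ over $|h|\le\delta$ is a fixed point by the Lagrange condition, so it equals $h_i^\pm$.

For each $i$ and each sign, consider
\[
\begin{cases}
\dot X^\pm=f(X^\pm,\theta),&X_0^\pm=x_i+\delta\,Q_0^\pm/|Q_0^\pm|,\\
\dot Q^\pm=-D_\xi f(X^\pm,\theta)^\top Q^\pm,&Q_T^\pm=\pm\mathbf e_1 .
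\end{cases}
\]
Since $Q_0^\pm=\pm\nabla g_i(X_0^\pm)$, this system has a unique solution, and $X_0^\pm=x_i+h_i^\pm$. The average over $i$ of the terminal costs $\frac12\max_\pm|\Pi X_T^\pm-y_i|^2$ is exactly $R_\delta(\theta)$.

ii and iii. Let $S$ be well posed with $N$ states. Choose $N+2$ distinct points $w_l=x_1+t_l\omega_l$, with unit vectors $\omega_l\in\R^r\times\{0\}$, as follows. For iii, take $\omega_l=\mathbf e_1$ and $t_l=l$, where $1\le l\le N+2$. For ii, take $t_l=\delta$ and choose the $\omega_l$ so that no $w_l$ is one of the points $x_i+\delta\mathbf e_1$, $i\ge2$. This is possible because $r\ge2$.

Let $a$ range over a small sphere in the space $\{a\in\R^{N+2}:\sum_la_l=0\}$, which has dimension $N+1$. Lemma \ref{lem:jets}.i, with $k=0$ and $\tau=T/2$, gives flows with $\Psi_a(w_l)=w_l+a_l\omega_l$. In case ii we also require that $\Psi_a$ fix the points $x_i+\delta\mathbf e_1$, $i\ge2$. Let $\theta^{a,b}$ be the resulting split family, with flows $\Psi_b^{-1}\circ\Psi_a$.

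The flow of $\theta^{a,a}$ is the identity, so $R_\delta(\theta^{a,a})\le\delta^2/2$. Now let $a_l$ be the largest coordinate of $a$. On the sphere it is bounded below by a positive constant. Since $\|D\Psi_{-a}^{-1}-I\|\le\frac12$,
\[
\omega_l\cdot\big(\Psi_{-a}^{-1}\Psi_a(w_l)-w_l\big)
=\omega_l\cdot\big(\Psi_{-a}^{-1}(w_l+a_l\omega_l)-\Psi_{-a}^{-1}(w_l-a_l\omega_l)\big)\ge a_l .
\]
Therefore $j_1(w_l,\theta^{a,-a})\ge\frac12(t_l+a_l)^2$.

In case ii, take $h_1=\delta\omega_l$ and $h_i=\delta\mathbf e_1$ for $i\ge2$. This shows that $R_\delta(\theta^{a,-a})>\delta^2/2$ for every $a$. By Lemma \ref{lem:cut}, $S\ne R_\delta$.

In case iii, let $h_1=t_l\omega_l$ with probability $n\delta^2/t_l^2\le1$, and make no other perturbation. This is admissible for $p=2$, and it gives
\[
R_\delta(\theta^{a,-a})\ge\frac{\delta^2}2\Big(1+\frac{a_l}{t_l}\Big)^2\ge\frac{\delta^2}2+2\kappa_N\delta^2,
\]
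with $\kappa_N>0$ independent of $a$ and $\delta$. Lemma \ref{lem:cut} now yields $4\err(S)\ge4\kappa_N\delta^2$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined how large a control problem must be to stand in for the distributionally robust training of a ResNet. For $p>2$, order $k\ge2$ takes about $d\,r^{\lfloor k/2\rfloor}+r^k$ states per data point. The term $r^k$ records the shape of the set of outputs that the adversary can reach. The term $d\,r^{\lfloor k/2\rfloor}$ records the perturbations that reach its boundary, which by stationarity are needed only to half the order.

Several questions remain open. 1) Our error is uniform in $\theta$, as in \cite{GG}, and the lower bounds use networks that fit the data. They do not cover randomized formulations that are only required to be accurate at each fixed $\theta$ with high probability; the results of \cite{ZWJ} suggest that these may be smaller at second order. 2) We count states, and not the work needed to evaluate \eqref{eq:Mtilde}, which may be substantial when $r$ is large. 3) The upper bound uses a fixed readout of full rank and no running cost, and it would be of interest to find the corresponding count without these restrictions. 4) For odd $k$ and $d$ much larger than $r$, and also for $k=2$, our two bounds have different leading constants.

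\end{document}
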